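\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, cite, tikz}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xD}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\adj}{adj}

\title{Stabilizing Controller Synthesis Is NP-Complete\\ for Scalar Polynomial Systems with an Integrator}
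\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman-based synthesis aims to remove the product of the Lyapunov function and the policy by lifting, so that a nonlinear system can be stabilized by solving one convex program. We determine how far this is possible with two states and one input. Consider $\dot x=a(x,y)$, $\dot y=u$, where $a$ is a polynomial with rational coefficients and arbitrary degree, and the linearization at the origin is controllable. We prove that it is \emph{NP-complete} to decide whether a smooth static feedback makes the square $[-1,1]^2$ strictly invariant and exponentially stabilizes the origin on it. The problem remains NP-hard under the promise that either a polynomial policy and a sum-of-squares Lyapunov function of polynomial size exist, or no continuous static feedback is stabilizing. The hard instances tolerate inverse-polynomial $C^2$ errors in the model. Hence, unless $\mathrm P=\mathrm{NP}$, no lifting gives a lossless polynomial-time synthesis method, even in dimension two. We also isolate the source of the difficulty. For every smooth planar single-input affine system on the square, synthesis is exactly convex once a sign is fixed on each component of the equilibrium set. Finally, we show that approximating the best cost of a smooth stabilizing policy, for a polynomial stage cost, is NP-hard even when a stabilizing policy is supplied.
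\end{abstract}

\section{Introduction}
A feedback policy $\pi$ for an input-affine system $\dot z=f_0(z)+uf_1(z)$ is usually certified by a Lyapunov function $v$ with a prescribed descent rate $q$:
\begin{equation}\label{eq:bilinear}
    \nabla v\cdot(f_0+\pi f_1)\le -q .
\end{equation}
This condition is convex in $v$ and convex in $\pi$, but it contains their product. Two facts have encouraged the hope that the product can be removed.
\begin{itemize}
    \item \emph{Linear design.} For a linear plant, a change of variables turns \eqref{eq:bilinear} into a linear matrix inequality (LMI) without losing any stabilizing gain.
    \item \emph{Linear representation.} The Koopman semigroup describes a nonlinear flow by linear operators on a function space. This has led to the program of applying linear design to lifted models \cite{korda}.
\end{itemize}

\paragraph{Koopman--Lyapunov and Koopman--Riccati synthesis.}
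The lifted model of a controlled system is generally bilinear \cite{goswami}. Tang \cite{tang} recently proposed that this bilinearity is removable, because the linear--Sobolev reproducing kernel Hilbert space is closed under multiplication. With Lyapunov functions in kernel sum-of-squares (SOS) form, he derived a semidefinite program for stabilization and a Riccati equation for optimal control, both of order equal to the sample size. His guarantees assume that the resulting closed-loop semigroup is exponentially stable. How to enforce this during synthesis is left open in \cite[Subsection 3.3]{tang}.

\paragraph{Problem of interest: the price of bilinearity.}
We ask whether \emph{any} efficient formulation can guarantee stability and also succeed whenever \eqref{eq:bilinear} has a solution of moderate size. To separate this question from the curse of dimensionality, the state dimension must be fixed. Polynomially many samples then cover the state space at any inverse-polynomial resolution, and a proposed polynomial solution of \eqref{eq:bilinear} can be checked in polynomial time \cite{bpr}. Unless $\mathrm P=\mathrm{NP}$, the answer turns out to be negative already for
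\begin{equation}\label{eq:system}
    \dot x=a(x,y),\qquad \dot y=u,\qquad x,y,u\in\mR .
\end{equation}

\subsection{Relevant Works}
\paragraph{Complexity of controller synthesis.}
General bilinear matrix inequalities and several constrained linear design problems are NP-hard \cite{toker,blondel}. The same was recently proved for unconstrained static output feedback \cite{lofberg,acnt}. The closest result for nonlinear systems is due to Ahmadi, Majumdar, and Tedrake \cite{amt}, who proved that local stabilizability of cubic input-affine systems is NP-hard. In all of these reductions the dimension grows with the instance. Moreover, in \cite{amt} the zero policy stabilizes whenever any policy does, so the hardness is inherited from stability \emph{analysis}. These results do not exclude a synthesis method that is polynomial in the number of grid points. We are not aware of an earlier hardness result for state-feedback stabilization of planar polynomial systems.

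\paragraph{Convex formulations and their limits.}
Robust designs for bilinear Koopman models \cite{strasser} give sufficient conditions for stability. Hanna et al.\ \cite{hanna} showed that quadratic control Lyapunov functions are very restrictive for such models. Rantzer's density formulation \cite{rantzer,ppr} is jointly convex, but it certifies convergence only from almost every initial state. Lee \cite{lee} characterized topologically the finite-dimensional design problems whose full solution set can be transformed into that of an LMI. Topological obstructions concern the description of \emph{all} solutions. They do not rule out an efficient way to find one.

\paragraph{Planar systems and the topology of stabilizing policies.}
Local stabilization of \eqref{eq:system} with analytic $a$ was settled by Dayawansa, Martin, and Knowles \cite{dmk}; see also Coron and Praly \cite{coronpraly}. An example of Prieur and Praly \cite{prieur}, discussed in \cite{rantzer}, shows that the set of control Lyapunov functions can be disconnected. In contrast, Kvalheim \cite{kvalheim} proved that the space of all globally asymptotically stable planar vector fields is weakly contractible. Dulac functions were used to characterize asymptotic stability by Chamberland et al.\ \cite{chamberland}. Our convex formulation combines Dulac functions with Rantzer's change of variables.

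\subsection{Contributions of This Work}
All results concern static state feedback. The degree of $a$ is part of the input, and the state space is the square $[-1,1]^2$ unless stated otherwise.
\begin{enumerate}[nolistsep]
    \item Smooth exponential stabilizability of \eqref{eq:system}, for polynomial $a$ with controllable linearization, is NP-complete (Theorem \ref{th:main}). Global asymptotic stabilizability on $\mR^2$ is NP-hard.
    \item The hardness comes from the search in \eqref{eq:bilinear}. The positive instances have polynomial-size solutions in which $v$ is a sum of two squares, the negative instances have no continuous stabilizer, and both properties survive inverse-polynomial $C^2$ perturbations (Proposition \ref{prop:reduction}).
    \item For smooth planar single-input affine systems, each connected component of the set of stabilizing policies is contractible. It is described exactly by linear inequalities that involve one sign per component of the equilibrium set (Theorem \ref{th:convex}). For the plants in item 1, a given choice of signs can be tested in polynomial time (Proposition \ref{prop:NP}).
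    \item For a polynomial stage cost and a given initial state, it is NP-hard to approximate the best cost of a stabilizing policy within a factor $2^{(\text{input size})^\theta}$, for some $\theta>0$. This holds even if a stabilizing policy is supplied (Theorem \ref{th:optimal}).
\end{enumerate}
The mechanism is as follows. A stabilizing policy cannot vanish on a closed component of the curve $\{a=0\}$ that misses the origin. It must therefore cross this entire component upward or cross it entirely downward. Each component thus stores one bit that can be read at many distant places. We arrange the components so that a violated clause creates a closed curve around the origin which trajectories can cross only outward.

\subsection{Notation}
The state is $z=(x,y)$, and $\mX=[-1,1]^2$. The words left, right, up, and down refer to these coordinates. The closed-loop vector field is $f_\pi=f_0+\pi f_1$, which equals $(a,\pi)$ for \eqref{eq:system}. The flow of the vector field under discussion is $S^t$. Smooth means $C^\infty$. The \emph{size} of a polynomial in $\mQ[x,y]$ is the bit length of its full list of coefficients, zeros included.

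\section{Preliminaries}
Let $f_0,f_1$ be smooth vector fields on $\mR^2$ with $f_0(0)=0$.

\subsection{Stabilizing Policies and Certificates}
\begin{definition}[Stabilizing policy]\label{def:S}
    The set $\cS$ consists of all $\pi\in C^\infty(\mX)$ with $\pi(0)=0$ such that
    \begin{enumerate}[nolistsep,label=\textup{(S\arabic*)}]
        \item $f_\pi\cdot\nu<0$ on each closed side of $\mX$, where $\nu$ is the outer normal of that side;
        \item the Jacobian $\mathrm Df_\pi(0)$ is Hurwitz;
        \item every trajectory starting in $\mX$ converges to the origin.
    \end{enumerate}
    We give $\cS$ the $C^s$ topology for any fixed integer $s\ge1$.
\end{definition}
The hardness result will separate a stronger notion from a weaker one.
\begin{definition}[Certificate and continuous stabilizer]
    A \emph{certificate} is a pair $\pi,v\in\mQ[x,y]$ with $\pi(0)=v(0)=0$ that satisfies \textup{(S1)} and
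    \begin{equation}\label{eq:certificate}
        v\ge|z|^2,\qquad \nabla v\cdot f_\pi\le-|z|^2\qquad\text{on }\mX .
    \end{equation}
    A \emph{continuous stabilizer} is a continuous $\pi:\mR^2\to\mR$ for which the origin is an asymptotically stable equilibrium and all solutions starting in $\mX$ converge to it. These solutions may leave $\mX$.
\end{definition}
A certificate implies exponential stability, so its policy belongs to $\cS$. Every member of $\cS$ extends to a continuous stabilizer.

\subsection{Periodic Orbits and Barriers}
We use the Poincar\'e--Bendixson theorem, Hopf's theorem on turning tangents, and Kamke's convergence theorem for solutions of uniformly convergent vector fields; see \cite[Chapters II and VII]{hartman}. We also use the fact that an asymptotically stable equilibrium of a continuous planar vector field has index $+1$ \cite[Section 52]{kz}.

\begin{lemma}[Planar alternative]\label{lem:PB}
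    Let $\pi$ be smooth and satisfy \textup{(S1)} and \textup{(S2)}, and let the origin be the only zero of $f_\pi$ in $\mX$. Then either $\pi\in\cS$, or there is a periodic orbit in $\mX$ that surrounds the origin.
\end{lemma}
\begin{proof}
    A trajectory whose limit set contains the origin converges to it. Any other limit set is compact and free of equilibria, so it is a periodic orbit. A periodic orbit surrounds an equilibrium.
\end{proof}

\begin{definition}[Barrier]\label{def:barrier}
    Consider \eqref{eq:system} with a continuous policy $\pi$. A \emph{barrier} is a closed curve in the interior of $\mX$ that has winding number $-1$ about the origin and consists of finitely many closed regular $C^1$ arcs of the following kinds:
    \begin{enumerate}[nolistsep]
        \item a vertical segment traversed downward, with $a>0$ in its interior;
        \item a vertical segment traversed upward, with $a<0$ in its interior;
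        \item an arc of $\{a=0\}$ on which $\pi>0$, whose tangent points strictly to the right in its interior;
        \item an arc of $\{a=0\}$ on which $\pi<0$, whose tangent points strictly to the left in its interior.
    \end{enumerate}
\end{definition}

\begin{lemma}[Barriers obstruct stabilization]\label{lem:barrier}
    A policy that has a barrier is not a continuous stabilizer.
\end{lemma}
\begin{proof}
    In the interior of each arc, the tangent $T$ satisfies $\det(T,f_\pi)=T_1\pi-T_2a>0$. A trajectory that meets the barrier at such a point therefore crosses it transversally from right to left, and the winding number of the barrier about the state increases. This winding number is $0$ near $\partial\mX$ and $-1$ near the origin.

    Let $\pi$ first be smooth. Suppose that the trajectory from some $z_0\in\partial\mX$ reaches a point of winding number $-1$. Then so do the trajectories from all points near $z_0$. The finitely many orbits through endpoints of arcs have measure zero, so one of these trajectories avoids all endpoints. The winding number cannot decrease along it, which is a contradiction.

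    Now suppose that $\pi$ is a continuous stabilizer, and approximate it locally uniformly by smooth $\pi_k$. The same curve is a barrier for $\pi_k$ when $k$ is large. By Kamke's theorem, a subsequence of their trajectories from $z_0$ converges on bounded time intervals to a solution for $\pi$. That solution enters the open set of winding number $-1$. Hence so does a trajectory of some $\pi_k$ with $k$ large, which we have excluded.
\end{proof}

\subsection{Polynomial Approximation and Its Error}
\begin{lemma}[Bernstein approximation]\label{lem:Bernstein}
    Fix $c\ge1$. Let $L\ge2$ be an integer, and let $\varphi\in C^3([-L,L]^2)$ satisfy $\varphi(0)=0$ and $\|\varphi\|_{C^3}\le L^c$. Then some polynomial in $\mQ[x,y]$ of size $L^{O(1)}$ vanishes at the origin and is within $L^{-c}$ of $\varphi$ in $C^2$. It is computable in time $L^{O(1)}$ from $L^{O(1)}$ grid values of $\varphi$, each known to $O(\log L)$ bits.
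\end{lemma}
\begin{proof}
    Rescale to the unit square, which changes the norms by factors $L^{O(1)}$. Let $B_D\varphi$ be the tensor Bernstein polynomial of degree $D$. For $|\beta|\le2$, the value $\partial^\beta B_D\varphi(z)$ is $1+O(1/D)$ times a binomial average of difference quotients of order $\beta$, taken at mean distance $O(D^{-1/2})$ from $z$. Thus $\|B_D\varphi-\varphi\|_{C^2}=O(D^{-1/2}\|\varphi\|_{C^3})$. Errors of size $D^{-3}$ in the grid values add $O(1/D)$. Take $D$ to be a large fixed power of $L$, scale back, and subtract the value at the origin.
\end{proof}

\section{Synthesis with Prescribed Signs: A Convex Method}
\subsection{Exact Removal of Bilinearity}
Every nonzero closed-loop equilibrium in $\mX$ lies in the \emph{equilibrium set}
$$\mE=\{z\in\mX\setminus\{0\}:\det(f_0(z),f_1(z))=0\}.$$
An \emph{orientation} is a continuous unit vector field $\omega$ on $\mE$ with $\omega(z)\in\operatorname{span}\{f_0(z),f_1(z)\}$. This span has dimension at most one, so there are at most two choices on each connected component of $\mE$. Each $\pi\in\cS$ induces the orientation $f_\pi/|f_\pi|$. Let $\cS_\omega$ be the set of policies in $\cS$ that induce $\omega$.

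\begin{theorem}[Convexity up to signs]\label{th:convex}
    Let $\omega$ be an orientation, and put $A=\mathrm Df_0(0)$. Then $\cS_\omega$ is exactly the set of quotients $w/\rho$, where $\rho,w\in C^\infty(\mX)$, $w(0)=0$, and the following linear inequalities hold with $g=\rho f_0+wf_1$:
    \begin{equation}\label{eq:LP}
    \begin{gathered}
        \rho>0\ \text{ and }\ \dv g<0\ \text{ on }\mX,\qquad g\cdot\nu<0\ \text{ on each side of }\mX,\\
        g\cdot\omega>0\ \text{ on }\mE,\qquad \rho(0)\det A+\nabla w(0)^\top\adj(A)f_1(0)>0 .
    \end{gathered}
    \end{equation}
    The nonempty sets $\cS_\omega$ are the connected components of $\cS$, and each is contractible.
\end{theorem}
\begin{proof}
    If $\rho>0$ and $\pi=w/\rho$, then $g=\rho f_\pi$ and $\dv g(0)=\rho(0)\operatorname{tr}\mathrm Df_\pi(0)$. By the determinant formula for a rank-one update, the last expression in \eqref{eq:LP} is $\rho(0)\det\mathrm Df_\pi(0)$.

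    Hence \eqref{eq:LP} gives (S1), (S2), the absence of nonzero equilibria, and the orientation $\omega$. The flux of $g$ through a periodic orbit would be zero, which contradicts $\dv g<0$. By Lemma \ref{lem:PB}, $\pi\in\cS_\omega$.

    Conversely, let $\pi\in\cS_\omega$. Both $S^t$ and $\mathrm DS^t$ decay exponentially, uniformly on $\mX$. So $v(z)=\int_0^\infty|S^tz|^2\,\xD t$ is $C^1$, with $\nabla v\cdot f_\pi=-|z|^2$. For $\rho=\exp(Kv)$,
    $$\dv(\rho f_\pi)=\rho\,(\dv f_\pi-K|z|^2).$$
    Since $\dv f_\pi(0)<0$, this is negative on $\mX$ for large $K$. It stays negative when $\rho$ is replaced by a $C^1$-close smooth function. Then $(\rho,\rho\pi)$ satisfies \eqref{eq:LP}.

    For each $z\in\mE$, the map $\pi\mapsto f_\pi(z)/|f_\pi(z)|$ is continuous on $\cS$ and takes at most two values. Thus each component of $\cS$ lies in one $\cS_\omega$. The conditions $\rho>0$ and $\dv(\rho f_\pi)<0$ are open in $\pi$ and convex in $\rho$. A partition of unity on the metric space $\cS_\omega$ therefore gives a continuous choice $\pi\mapsto\rho_\pi$. Move $(\rho_\pi,\rho_\pi\pi)$ along a straight line to one fixed solution of \eqref{eq:LP}, and take quotients. This contracts $\cS_\omega$ to a point.
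\end{proof}

\subsection{Testing a Choice of Signs}
We now specialize to \eqref{eq:system}. Its linearization is controllable exactly when $\partial_ya(0)\ne0$.
\begin{problem}[Stabilizing control]\label{prob:stab}
    Given $a\in\mQ[x,y]$ with $a(0)=0$ and $\partial_ya(0)\ne0$, decide whether $\cS\ne\emptyset$.
\end{problem}
Here $\mE=\{z\in\mX\setminus\{0\}:a(z)=0\}$. An orientation has the form $(0,\sigma)$, where $\sigma:\mE\to\{\pm1\}$ is constant on components. We write $\cS_\sigma$ for the set of $\pi\in\cS$ with $\sgn\pi=\sigma$ on $\mE$.

\begin{proposition}[Membership in NP]\label{prop:NP}
    Given an instance of Problem \ref{prob:stab} and $\sigma$, one can decide in polynomial time whether $\cS_\sigma\ne\emptyset$. Hence Problem \ref{prob:stab} belongs to $\mathrm{NP}$.
\end{proposition}
\begin{proof}
    The following conditions are necessary.
    \begin{enumerate}[nolistsep,label=(\roman*)]
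        \item $a(-1,y)>0>a(1,y)$ for $|y|\le1$, and $a$ does not vanish identically on any vertical line meeting $\mX$.
        \item $\sigma=-1$ where $\mE$ meets the top side, and $\sigma=+1$ where it meets the bottom side.
        \item $\sigma=-\sgn(x\,\partial_ya(0))$ on $\mE$ near the origin.
    \end{enumerate}
    Indeed, the conditions on the sides follow from (S1). A line as in (i) would be invariant and would miss the origin. Near the origin, $\{a=0\}$ is a graph over $x$, and $\det\mathrm Df_\pi(0)$ equals $-\partial_ya(0)$ times the $x$-derivative of $\pi$ along this graph. So (S2) gives (iii).

    Assume (i)--(iii). A cylindrical decomposition cuts $\mX$ by finitely many vertical \emph{dividing lines}, including $x=0$ and $x=\pm1$. Between consecutive lines, $\{a=0\}$ consists of disjoint analytic graphs over the whole $x$-interval that avoid the top and bottom sides. Call the remaining open regions \emph{cells}. The decomposition, its adjacencies, and the sign of $a$ on each piece are computable in polynomial time \cite[Chapter 11]{bpr}, \cite{ss}. This also gives the components of $\mE$ and a test for (i)--(iii).

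    Form a directed graph on the cells. Two cells separated by an arc of $\{a=0\}$ are joined upward if $\sigma=+1$ on that arc, and downward otherwise. Two cells that share a segment of a dividing line are joined rightward if $a>0$ in them, and leftward otherwise. The \emph{source} is the cell adjacent to the left side. The set $\{xa<0\}$ meets a small disk about the origin in two sectors, and the two cells containing them are the \emph{targets}. We claim that $\cS_\sigma\ne\emptyset$ if and only if a target is reachable from the source.

    Let $\pi\in\cS_\sigma$. Distinct points of the left side lie on distinct trajectories, so one of these trajectories avoids the finitely many zeros of $a$ on dividing lines. It crosses cell boundaries transversally and follows the edges of the graph. It converges to the origin, and it cannot do so along $x=0$, because $a(0,y)\neq0$ for small $y\ne0$. So $x\dot x<0$ at arbitrarily late times, and the trajectory visits a target.

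    Conversely, take a path from the source to a target that repeats no cell. Choose a linear policy $\pi_{\rm lin}$ that gives the Jacobian the eigenvalues $-1$ and $-2$. No eigenvector is vertical, since $\partial_ya(0)\ne0$. On the strong stable manifold we have $\dot x=-2x+o(x)$, so its two branches approach the origin inside the two targets.

    Choose a starting point inside the left side and one crossing point for each edge of the path, and end at the origin. Choose them successively so that in each cell the abscissa advances in the direction of $\sgn a$. This is possible because a cell is entered through its upstream dividing line or through an arc, and is left through its downstream dividing line or through an arc at a freely chosen abscissa. Through each chosen point draw a short trajectory, using $u=\sigma$ on arcs and $u=0$ on dividing lines. At the origin use a short piece of the strong stable manifold. Join these pieces by smooth graphs over $x$ inside the cells. The result is an embedded trajectory $\gamma$, whose input in the cells is $u=a\,\xD y/\xD x$.

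    We require $\pi$ to equal this input on $\gamma$, to equal $\pi_{\rm lin}$ near the origin, to have sign $\sigma$ on $\mE$, and to satisfy (S1). These requirements are pointwise convex, and by (i)--(iii) they can be met near each point. A partition of unity gives a smooth $\pi$ that meets all of them. The origin is its only equilibrium, and a periodic orbit around the origin would have to meet $\gamma$. By Lemma \ref{lem:PB}, $\pi\in\cS_\sigma$.
\end{proof}

\section{Synthesis of Stabilizing Controllers: A Hardness Theorem}
We now show that choosing the signs is hard. In this section, a \emph{constant} does not depend on the formula being encoded.

\begin{definition}[Alternating formula]
    An alternating formula $\Phi$ consists of sets $C_1,\dots,C_m\subset\{1,\dots,n\}$, where $n\ge1$ and $m\ge2$ is even. Put $e_j=(-1)^j$. An assignment $\sigma\in\{\pm1\}^n$ satisfies clause $j$ if $\sigma_i=-e_j$ for some $i\in C_j$. It satisfies $\Phi$ if it satisfies every clause.
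\end{definition}
Satisfiability of alternating formulas is NP-hard. Indeed, listing each edge of a hypergraph twice in succession encodes its two-colorability, which is NP-complete \cite[Problem SP4]{gj}.

\subsection{The Plant Associated with a Formula}
We first draw the zero set of the plant; see Figure \ref{fig:level}. Put
$$W=10n+20,\qquad R_j=jW,\qquad X_j=3jW,\qquad b_k=10k+5,\qquad c_k=10k+10 .$$
Then $W-b_k=b_{n+1-k}$ and $W-c_k=c_{n-k}$. Call $h=|y|-x$ the \emph{height} of a point. For $e=\pm1$ and $h\ge-x$, write
$$[x,h]_e=(x,\ e(h+x)).$$
These are coordinates on the half-plane $ey\ge0$ in which vertical lines stay vertical.

\paragraph{Tracks.}
Let $5\le\lambda\le W-5$ and $1\le j\le m$. Let $\Gamma_j(\lambda)$ be the polygonal line in the half-plane $e_jy\ge0$ with successive vertices
\begin{equation}\label{eq:track}
    [-R_j-\lambda,R_j+\lambda],\quad [X_j,R_j+\lambda],\quad [X_j+\lambda,R_j],\quad [X_j,R_j-\lambda],\quad [-R_j+\lambda,R_j-\lambda].
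\end{equation}
The middle vertex is its \emph{tip}. The \emph{outgoing arm} runs rightward from the $x$-axis to the tip, and the \emph{return arm} runs leftward back to the axis. Let $\Gamma_0(\lambda)$ be the segment from $[-\lambda,\lambda]_+$ to $[0,\lambda]_+$. The line $\Gamma_j(\lambda)$ ends where $\Gamma_{j-1}(W-\lambda)$ begins. So
$$\Gamma_m(\lambda),\ \Gamma_{m-1}(W-\lambda),\ \Gamma_{m-2}(\lambda),\ \dots,\ \Gamma_0(\lambda)$$
join into a \emph{track} $\Gamma(\lambda)$. The tracks are disjoint and fill a strip. The part with index $j$ is \emph{level} $j$.

\paragraph{Ovals.}
For $1\le i\le n$, stop the tracks $\Gamma(b_i-1)$ and $\Gamma(b_i+1)$ at $x=-2$ in level $0$, and join them by a segment at each end. This gives a closed curve $O_i$, called an \emph{oval}. In level $j$ it consists of $\Gamma_j(b_k\pm1)$, where $k=i$ for even $j$ and $k=n+1-i$ for odd $j$. We call $k$ its \emph{rank} in that level.

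\paragraph{Kinks.}
Whenever $j\ge1$ and $i\notin C_j$, we insert a \emph{kink} into the return arms of $O_i$ in level $j$. Let $k$ be its rank, put $\xi_k=X_j-12k$, and measure abscissa and height relative to $[\xi_k,R_j-b_k]$. The arms of $\Gamma_j(b_k-1)$ and $\Gamma_j(b_k+1)$ have relative heights $1$ and $-1$. Reroute them, respectively, through
\begin{equation}\label{eq:kink}
    (0,1),\ (6,7),\ (-8,7),\ (-8,1)\qquad\text{and}\qquad(-4,-1),\ (2,5),\ (-6,5),\ (-6,-1).
\end{equation}

\paragraph{Main curve.}
Join the ends of the two extreme tracks $\Gamma(b_0)$ and $\Gamma(b_{n+1})$ by the segment from $(0,5)$ to $(0,W-5)$. The point $z^\circ=(0,8)$ on this segment will be the equilibrium to be stabilized. Attach an upward vertical ray to the start of $\Gamma(b_{n+1})$ and a downward vertical ray to the start of $\Gamma(b_0)$. In each level $j\ge1$, reroute $\Gamma_j(b_{n+1})$ between its tip and the point of its return arm with abscissa $X_j-2W$. Writing $X=X_j$, $R=R_j$, and $e=e_j$, the new route is
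\begin{equation}\label{eq:tongue}
\begin{gathered}
    {[X+W-5,R]_e},\quad [X+W-5,R+2]_{-e},\quad [-R,R+2]_{-e},\\
    {[-R+4,R-2]_{-e}},\quad [X-2W,R-2]_{-e},\quad [X-2W,R-W+5]_e .
\end{gathered}
\end{equation}
This adds to the strip a \emph{tongue}, which passes around $z^\circ$ through the opposite half-plane.

The main curve and the ovals are simple and mutually disjoint, for the following reasons. Before tongues are added, level $j\ge1$ occupies heights in $[R_{j-1}+5,R_{j+1}-5]$ of its half-plane, and abscissas up to $X_j+W-5$. A kink lies in $X_j-2W<x<X_j$ and has relative heights in $[-1,7]$, whereas the neighboring curves have relative heights of absolute value at least $9$. The nonvertical edges of \eqref{eq:tongue} lie in the unused gap $|h-R_j|<5$ of the opposite half-plane. Its vertical edges lie to the right of all lower levels and their tongues, and do not reach the heights of higher levels. The two rays move away from the heights in use in their half-planes.

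\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.028cm,y=0.017cm]
\fill[gray!20] (-55,0)--(90,145)--(115,145)--(115,-147)--(-30,-2)--(-26,-2)--(30,-58)--(30,35)--(-5,0)--(-25,0)--(90,115)--(95,125)--(90,125)--(-35,0)--cycle;
\draw (-55,0)--(90,145)--(115,145)--(115,-147)--(-30,-2)--(-26,-2)--(30,-58)--(30,35)--(-5,0);
\draw (-35,0)--(90,125)--(95,125)--(90,115)--(-25,0);
\draw[red,thick] (-30,5)--(90,125)--(95,125)--(95,-127)--(-30,-2)--cycle;
\draw[red,thick,->] (95,20)--(95,0);
\fill (0,-8) circle[radius=1.2pt] node[right]{$z^\circ$};
\end{tikzpicture}
\hspace{1cm}
\begin{tikzpicture}[x=0.063cm,y=0.063cm]
\clip (-89,-42) rectangle (37,37);
\filldraw[fill=gray!20] (-90,35)--(0,35)--(35,0)--(35,-44)--(-80,-44)--(-80,-35)--(-90,-35)--(-90,-5)--(0,-5)--(5,0)--(0,5)--(-90,5)--cycle;
\filldraw[fill=white] (-90,16)--(0,16)--(16,0)--(0,-16)--(-90,-16)--(-90,-14)--(0,-14)--(14,0)--(0,14)--(-90,14)--cycle;
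\filldraw[fill=white] (-90,26)--(0,26)--(26,0)--(0,-26)--(-28,-26)--(-22,-20)--(-30,-20)--(-30,-26)--(-90,-26)--(-90,-24)--(-32,-24)--(-32,-18)--(-18,-18)--(-24,-24)--(0,-24)--(24,0)--(0,24)--(-90,24)--cycle;
\draw[red,thick,->] (-90,5)--(0,5)--(5,0)--(5,-9)--(14,0)--(14,2)--(16,0)--(16,-8)--(0,-24)--(-24,-24)--(-24,-22)--(-28,-26)--(-28,-41);
\end{tikzpicture}
\caption{One level, drawn in the upper half-plane, with $a>0$ shaded and the barrier in red. Left: the strip and its tongue, with ovals omitted. Right: the right end in the coordinates $(x,h)$ for $n=2$. The oval of rank $1$ has sign $+1$. The oval of rank $2$ has sign $-1$ and a kink.}
\label{fig:level}
\end{figure}

\paragraph{The smooth model.}
All vertices are integer points, and all edges are vertical or have slope $0$, $\pm1$, or $\pm2$. Hence, up to integer translation, only \emph{finitely many patterns} occur in lattice squares of any fixed size. This makes all local estimates below uniform in $\Phi$.

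Round each corner within distance $1/100$ of its vertex: write it as the graph of a multiple of $|s|$ in orthogonal coordinates, and convolve with a fixed even bump function that is positive on a small interval. The rounded part has nonzero curvature. Let $d$ be the signed distance to the rounded curves. We take $d$ positive on the side of the main curve that contains the strip and the far left of the plane, except inside the ovals, and negative elsewhere. Set
$$a_0=\Theta(d).$$
Here $\Theta$ is a fixed smooth odd nondecreasing function, with $\Theta(d)=d$ near $0$ and $\Theta(d)=1$ for $d\ge r_0$. The constant $r_0<1/100$ is smaller than the radius of a tubular neighborhood of the curves. Then $a_0$ is smooth, each of its derivatives is bounded by a constant, and $a_0=-x$ near $z^\circ$. We work on the square
$$\mX_L=z^\circ+[-L,L]^2,\qquad L=5(m+1)W,$$
and apply the earlier definitions with $(\mX_L,z^\circ)$ in place of $(\mX,0)$. Only the two rays come within distance $2$ of $\partial\mX_L$.

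The quantity $|a_0|+|\nabla a_0|$ is bounded below by a positive constant. By the implicit function theorem, if
\begin{equation}\label{eq:close}
    a\ \text{is smooth},\qquad a(z^\circ)=0,\qquad \|a-a_0\|_{C^2(\mX_L)}\le\delta_0
\end{equation}
for a sufficiently small constant $\delta_0$, then $\{a=0\}$ is a $C^2$-small deformation of $\{a_0=0\}$ in $\mX_L$. We keep the same names for its parts. Stretches without vertical tangents remain graphs over $x$. At each vertex where two nonvertical edges reverse horizontal direction, there is still exactly one vertical tangent, and the curvature there is nonzero.

\subsection{A Violated Clause Gives a Barrier}
\begin{proposition}[Necessity of satisfiability]\label{prop:no}
    Let $a$ satisfy \eqref{eq:close}, and let $\pi$ be a continuous stabilizer. Then $\pi$ has a constant sign $\sigma_i$ on each $O_i$, and $\sigma$ satisfies $\Phi$.
\end{proposition}
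\begin{proof}
    There is no equilibrium in $\mX_L$ other than $z^\circ$. So $\pi$ has a constant nonzero sign on each oval and on each of the two halves into which $z^\circ$ cuts the main curve. On a small circle about $z^\circ$, the function $a$ is positive on the left, negative on the right, and zero at two points. Since the index is $+1$, $\pi$ is negative at the upper point and positive at the lower one. Thus $\pi<0$ on $\Gamma(b_{n+1})$ and $\pi>0$ on $\Gamma(b_0)$. In level $j$, this means that $\pi$ has sign $e_j$ on $\Gamma_j(b_0)$ and sign $-e_j$ on the boundary of the tongue.

    Suppose that clause $j$ is violated. If $j$ is odd, apply the reflection $(y,u)\mapsto(-y,-u)$, which moves $z^\circ$ to $(0,-8)$. We may therefore assume $e_j=+1$. Every oval with sign $-1$ then has a kink in this level. Write $X=X_j$ and $R=R_j$. We construct a barrier, naming its points by their coordinates in the polygonal drawing. Each vertical segment starts at the actual point of vertical tangency of $\{a=0\}$ near the vertex named. All strict inequalities below have margin at least $1$, so they survive rounding and perturbation.

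    Start at $(-R,5)$ on the outgoing arm of $\Gamma_j(b_0)$. Follow this curve rightward to its tip $[X+5,R]$, and then move down through $\{a>0\}$. We show by induction on $k=1,\dots,n$ that the curve can be continued until it lands from above on the return arm of $\Gamma_j(b_k-1)$, at an abscissa in
    \begin{equation}\label{eq:landing}
        (\xi_k+6,\ X+b_k-1).
    \end{equation}
    For $k=1$ the abscissa is $X+5$, as required. From such a landing point, there are two cases.

    \emph{The oval of rank $k$ has sign $+1$.} Follow it rightward to the tip $[X+b_k-1,R]$. The vertical tangent there lies inside the oval, where $a<0$. Move up to $[X+b_k-1,R+2]$ on $\Gamma_j(b_k+1)$, and follow that curve rightward to its tip $[X+b_k+1,R]$. The vertical tangent now lies outside the oval. Move down.

    \emph{The oval of rank $k$ has sign $-1$.} Follow it leftward to the vertex $(0,1)$ of its kink \eqref{eq:kink}. The vertical tangent there lies inside the oval. Move up to the point $(0,3)$ on the other line of the kink, and follow that line leftward to $(-4,-1)$. The vertical tangent now lies outside the oval. Move down.

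    The descent takes place at the abscissa $X+b_k+1$ or $\xi_k-4=\xi_{k+1}+8$, and it stays in $\{a>0\}$ until it meets the next curve. For $k<n$, both values lie in the interval \eqref{eq:landing} for $k+1$. This completes the induction.

    For $k=n$, both values lie in $(X-2W,X+W-5)$. So the descent continues through the tongue and lands on its edge of height $R+2$ in the lower half-plane, where $\pi<0$. Follow this edge leftward to the vertex $[-R,R+2]_-=(-R,-2)$. Finally, move up to $(-R,5)$. This last segment lies outside the tongue and has heights in $[R,R+5]$, so $a<0$ in its interior.

    Every arc is of a kind allowed by Definition \ref{def:barrier}. The closed curve meets the line $x=0$ only twice: rightward at $y=R+5$, and leftward at $y=-R-2$. Since $R\ge30$, its winding number about $(0,\pm8)$ is $-1$. It is therefore a barrier, which contradicts Lemma \ref{lem:barrier}.
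\end{proof}

\subsection{A Satisfying Assignment Gives a Lyapunov Function}
Let $\sigma$ satisfy $\Phi$. We construct a trajectory from infinity to $z^\circ$ that crosses each $O_i$ only in the direction $\sigma_i$. It is first described as an alternating sequence of vertical \emph{jumps} and of \emph{runs}. A run is a graph over $x$, traversed rightward in $\{a_0>0\}$ or leftward in $\{a_0<0\}$.

Consider an even level $j$; odd levels are treated by reflection. Choose an oval that has sign $-1$ and no kink in this level, and let $k^*$ be its rank. Let $\sigma_{(k)}$ be the sign of the oval of rank $k$. Let $P_k$ be the tip of $\Gamma_j(c_k)$, and let $Q_k=(-R_j+c_k,0)$ be its endpoint.
\begin{enumerate}[nolistsep]
    \item Run along the outgoing arm of $\Gamma_j(c_0)$ to $P_0$.
    \item For $k=1,\dots,k^*-1$, jump from $P_{k-1}$ by $10$ in the direction $\sigma_{(k)}$. This crosses only the oval of rank $k$ and lands on $\Gamma_j(c_k)$. Run rightward along that line to $P_k$.
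    \item Jump down by $5$ from $P_{k^*-1}$ to $\Gamma_j(b_{k^*})$, which lies inside the chosen oval. Run leftward along it to $Q_{k^*}+(0,5)$, and jump down to $Q_{k^*}$.
    \item For $k=k^*+1,\dots,n$, run straight from $Q_{k-1}$ to $Q_k-(0,10\sigma_{(k)})$. This run has constant height $R_j-c_{k-1}$ and meets no curve. Jump to $Q_k$, crossing only the oval of rank $k$, in the direction $\sigma_{(k)}$.
\end{enumerate}
The final point $Q_n$ is the start of $\Gamma_{j-1}(c_0)$, so the levels fit together. Before level $m$, run in from the left along $y=-1$ to $(-R_m-11,-1)$, and then to $(-R_m-10,0)$. After level $1$, run along $\Gamma_0(c_0)$ to $(-2,8)$, and then horizontally to $z^\circ$.

This path is simple. Within the four steps of one level, the track parameter is constant on runs and strictly increases on jumps. Step 4 enters level $j-1$ only to the left of $Q_n$ or vertically below it, and the path of level $j-1$ lies to the right of $Q_n$.

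We now make it smooth. Replace each jump by the trajectory of the plant $a_0$ with input $\pm K$ from the same starting point, where $K$ is a large constant. This trajectory stays within $O(1/K)$ of the jump. It meets the next run, which we prolong slightly backward if necessary. Near every corner, $a_0=\pm1$ and the path is a graph over $x$ traversed in the direction $\sgn a_0$. Round these graphs. The result is a smooth embedded trajectory $\gamma$ of the plant $a_0$. Its input equals $\sigma_iK$ wherever it meets $O_i$, and it again has only finitely many local patterns.

To obtain a certificate of polynomial size, we need a policy that works with a uniform margin. An \emph{$\ve$-solution} of a vector field $F$ is a piecewise $C^1$ curve with $|\dot z-F(z)|\le\ve$.

\begin{lemma}[A policy with uniform margin]\label{lem:policy}
    There are constants $r,\ve>0$ and a smooth $\pi_0:\mR^2\to\mR$, bounded by a constant together with each of its derivatives, such that $F=(a_0,\pi_0)$ has the following properties. Let $\mathbb B$ be the closed disk of radius $r/8$ about $z^\circ$.
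    \begin{enumerate}[nolistsep,label=\textup{(\alph*)}]
        \item $F=-(z-z^\circ)$ for $|z-z^\circ|\le r$, and $F\cdot\nu=-1$ on each side of $\mX_L$.
        \item $|F|\ge2\ve$ outside $\mathbb B$, and $\pi_0$ has sign $\sigma_i$ on $O_i$.
        \item An $\ve$-solution on $[0,\infty)$ that starts on $\gamma$ stays within distance $1$ of $\gamma$ and eventually remains in $\mathbb B$.
        \item No closed $\ve$-solution lies outside $\mathbb B$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Parametrize $\gamma$ up to $(-1,8)$ by arclength $\tau$. Let $T=(T_1,T_2)$ be its unit tangent, $T^\perp=(-T_2,T_1)$, $u_0$ its input, and $\mu$ its speed. The speed lies between two positive constants. In a tube of constant width, use the coordinates $z=\gamma(\tau)+\zeta T^\perp(\tau)$ and set
    $$\pi_0=u_0(\tau)-K'T_1(\tau)\zeta .$$
    Along an $\ve$-solution with $\ve$ and $|\zeta|$ small, $\dot\tau$ is bounded below by a positive constant, and
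    $$\frac{\xD\zeta}{\xD\tau}=\kappa(\tau)\zeta+O(\zeta^2+\ve),\qquad \kappa=\frac{-T_2\,\nabla a_0\cdot T^\perp-K'T_1^2}{\mu}.$$
    The jumps have bounded length. Each run has length at least $9$, and $T_1^2\ge1/5$ on it except near its ends. For a large constant $K'$ we therefore have $\int_\tau^{\tau'}\kappa\le C-(\tau'-\tau)$ whenever $\tau\le\tau'$, with $C$ constant. Suppose that the solution starts on $\gamma$. As long as $|\zeta|\le\zeta_0$, variation of constants gives $|\zeta|\le C'(\zeta_0^2+\ve)$. This is less than $\zeta_0$ if $\zeta_0$ and then $\ve$ are small constants. So the solution follows the tube to its end.

    Choose $r<1/100$ so that $\Theta$ is the identity on $[-r,r]$. On the rectangle $[-1,r]\times[8-r,8+r]$, where $a_0=\Theta(-x)$, set $\pi_0=-k(x)(y-8)$. Here $k\ge1$ equals $K'$ near $x=-1$ and equals $1$ for $x\ge-1/2$. This continues the formula in the tube, and it gives (c) when $\zeta_0$ and $\ve$ are small.

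    Elsewhere, take $\pi_0=\sigma_i$ near $O_i$. Take $\pi_0=-1$ near the half of the main curve that leaves $z^\circ$ upward and for $y-8\ge L-1$. Take $\pi_0=+1$ near the other half and for $y-8\le1-L$. If the tube is thin, all these prescriptions have the same sign wherever they overlap on $\{a_0=0\}$. Glue them, and extend by zero, with fixed cutoff functions. Then $F$ vanishes only at $z^\circ$. The finiteness of local patterns gives the derivative bounds and, for small $\ve$, property (b). Property (a) holds by construction.

    Suppose that (d) fails. By (b), the velocity of the closed $\ve$-solution makes an angle of at most $30^\circ$ with $F$. The curve is thus locally injective, so it contains a simple loop, and this loop has no cusps. By the theorem on turning tangents, $F$ has index $+1$ on the loop. The loop therefore surrounds $z^\circ$ and meets $\gamma$. Traversing it repeatedly contradicts (c).
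\end{proof}

From now on, translate $z^\circ$ to the origin. The next proof is a quantitative form of the construction of Lyapunov functions from chains on a grid \cite{conley,kmv}.

\begin{lemma}[A Lyapunov function with polynomial bounds]\label{lem:Lyapunov}
    There is a smooth $p_0\ge1$ on $\mX_L$ with $\|p_0\|_{C^3}\le L^{O(1)}$ such that $v_0=|z|^2p_0^2$ satisfies $\nabla v_0\cdot F\le-2|z|^2$ on $\mX_L$.
\end{lemma}
\begin{proof}
    Let the constant $\Lambda$ be a Lipschitz bound for $F$. Take a grid in $\mX_L$ of small constant mesh $\delta$. Draw an arrow $\alpha\to\alpha'$ between grid points if $|\alpha|\ge r/2$ and
    \begin{equation}\label{eq:arrow}
        |S^1\alpha-\alpha'|\le2\delta(1+\exp\Lambda).
    \end{equation}
    The curve $S^t\alpha+t(\alpha'-S^1\alpha)$, $0\le t\le1$, is then an $O(\delta)$-solution from $\alpha$ to $\alpha'$. Its norm is at least $\frac r2\exp(-1)-O(\delta)>r/8$. By Lemma \ref{lem:policy}(d), the graph has no directed cycle when $\delta$ is small. Let $\ell(\alpha)$ be the length of the longest directed path from $\alpha$. Then $0\le\ell\le O(L^2)$, and $\ell(\alpha)=0$ for $|\alpha|<r/2$.

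    Let $\{\psi_\alpha\}$ be a partition of unity on $\mX_L$, made of translates of one smooth function, with $\psi_\alpha$ supported within $2\delta$ of $\alpha$. Put $U=\sum_\alpha\ell(\alpha)\psi_\alpha$. Then $U\ge0$, and $U=0$ for $|z|\le r/4$.

    The square $\mX_L$ is forward invariant. If $\psi_\alpha(z)\psi_{\alpha'}(S^1z)>0$, then \eqref{eq:arrow} holds. In that case, $|\alpha|\ge r/2$ implies $\ell(\alpha')\le\ell(\alpha)-1$, while $|\alpha|<r/2$ implies $|\alpha'|<r/2$ and $\ell(\alpha')=0$. Averaging over $\alpha$ and $\alpha'$ gives $U(S^1z)\le U(z)$ on $\mX_L$, and $U(S^1z)\le U(z)-1$ for $|z|\ge r$. Define
    $$v_0(z)=|z|^2+CL^2\int_0^1U(S^tz)\,\xD t,\qquad\text{so that}\qquad\nabla v_0\cdot F=2z\cdot F+CL^2\,(U\circ S^1-U).$$
    The last expression is at most $-2|z|^2$ for $|z|\le r$, since $F=-z$ there. The same bound holds for $|z|\ge r$ if the constant $C$ is large. The derivatives of $S^t$ for $0\le t\le1$ are bounded by constants, and $v_0=|z|^2$ for $|z|\le r/4$. Hence $p_0=\sqrt{v_0}/|z|$ has the stated properties.
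\end{proof}

\subsection{Polynomial Instances and the Main Theorem}
\begin{proposition}[A robust reduction with small certificates]\label{prop:reduction}
    From an alternating formula $\Phi$, one can compute in polynomial time an instance $a$ of Problem \ref{prob:stab} and an integer $N\le(nm)^{O(1)}$ with the following properties. For every smooth plant $\tilde a$ with $\tilde a(0)=0$ and $\|\tilde a-a\|_{C^2(\mX)}\le1/N$:
    \begin{enumerate}[nolistsep]
        \item if $\Phi$ is satisfiable, there is a certificate $(\pi,v)$ of size at most $N$, where $v=(xp)^2+(yp)^2$ for some $p\in\mQ[x,y]$;
        \item if $\Phi$ is not satisfiable, there is no continuous stabilizer;
        \item the connected components of $\cS$ are in bijection with the satisfying assignments of $\Phi$.
    \end{enumerate}
    Moreover, if $\Phi$ is satisfiable, then a smooth policy makes the origin of the plant $a$ globally asymptotically stable on $\mR^2$.
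\end{proposition}
\begin{proof}
    We first work on $\mX_L$. Put $\eta=L^{-c}$, where $c$ is a large constant. For a satisfying assignment, Lemma \ref{lem:Bernstein} gives polynomials $\pi$ and $p$ of size $L^{O(1)}$, with $\pi(0)=0$, that are within $\eta$ of $\pi_0$ and $2p_0$ in $C^2$. (For $p$, apply the lemma to $2p_0-2$.) Put $v=|z|^2p^2$. Let $\tilde a$ vanish at the origin and be within $\eta$ of $a_0$ in $C^2$. Then
    $$|(\tilde a,\pi)-F|\le C\eta|z|,\quad|F|\le C|z|,\quad|\nabla v-4\nabla v_0|\le\eta L^{O(1)}|z|,\quad|\nabla v_0|\le L^{O(1)}|z| ,$$
    where the exponents do not depend on $c$. By Lemma \ref{lem:Lyapunov},
    $$\nabla v\cdot(\tilde a,\pi)\le(-8+\eta L^{O(1)})|z|^2\le-|z|^2 .$$
    Also $p\ge1$. By Lemma \ref{lem:policy}(a) and (b), condition (S1) holds and $\pi$ has the assigned signs on the perturbed ovals. So $(\pi,v)$ is a certificate, which proves item 1. Item 2 is Proposition \ref{prop:no}. The proof of that proposition also shows that the signs on the main curve are forced. Thus the orientations induced by $\cS$ correspond exactly to the satisfying assignments, and Theorem \ref{th:convex} gives item 3.

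    It remains to compute the instance. We take all bump and cutoff functions to be explicit ones built from $\exp(-1/t)$. The finitely many local pieces of $a_0$ and $\pi_0$ can then be evaluated to $O(\log L)$ bits in time $L^{O(1)}$. By Lemma \ref{lem:Bernstein}, we compute a polynomial that vanishes at the origin and is within $\eta/8$ of $a_0$ in $C^2([-2L,2L]^2)$. If its coefficient of $y$ is zero, we add $\eta y/(100L)$. Now rescale to $\mX$: replace each plant or policy $\varphi$ by $\varphi(Lz)/L$, and replace $v$ by $v(Lz)/L^2$. This preserves \eqref{eq:certificate}. Call the resulting plant $a_1$, and put
    $$a=a_1-(2x/3)^{2J+1}.$$
    Let $D$ be the degree of $a_1$, and let $H$ be the sum of the absolute values of its coefficients. Choose $J\le L^{O(1)}$ so that $2J+1\ge D$, $(4/3)^{2J+1}>2^DH$, and the added term has $C^2(\mX)$ norm at most $\eta/(4L)$. Take $N$ to be a fixed power of $L$ that exceeds $4L/\eta$ and the size bound for the certificates. Undoing the rescaling multiplies $C^2$ errors by at most $L$, so items 1--3 hold for all $\tilde a$ in the statement.

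    For the last assertion, note that $xa<0$ whenever $|x|\ge1$ and $|y|\le1$. For $|x|\le2$ this holds by approximation, and for $|x|\ge2$ it holds by the choice of $J$. Let $\pi$ be the policy of a certificate, and let $\chi$ be a cutoff that equals $1$ on $\mX$ and is supported close to $\mX$. The policy $\bar\pi=\chi\pi-(1-\chi)\,y\,(2+a^2)$ satisfies $\sgn(y)\,\bar\pi\le-c'(1+|a|)$ for $|y|\ge1$ and some $c'>0$. So every trajectory enters the invariant strip $|y|\le1$ in finite time, with bounded change of $x$. It then enters $\mX$ and converges to the origin.
\end{proof}

Combining Propositions \ref{prop:NP} and \ref{prop:reduction}, we obtain the main result.
\begin{theorem}[Complexity of stabilizing controller synthesis]\label{th:main}
    Problem \ref{prob:stab} is $\mathrm{NP}$-complete. For the same class of plants, the following problems are $\mathrm{NP}$-hard.
    \begin{enumerate}[nolistsep]
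        \item Given $a$ and an integer $N$ in unary, distinguish plants that have a certificate of size at most $N$, with $v$ a sum of two squares, from plants that have no continuous stabilizer.
        \item Decide whether a smooth static feedback makes the origin globally asymptotically stable on $\mR^2$. The same holds for continuous static feedback.
    \end{enumerate}
\end{theorem}

\begin{remark}[Consequences for lifted synthesis]
    The function $v=(xp)^2+(yp)^2$ is a kernel SOS form of rank two in the sense of \cite{tang}. Consider any deterministic feasibility test that runs in time polynomial in $N$ and the size of $a$, whatever features, samples, or convex programs it uses. Unless $\mathrm P=\mathrm{NP}$, it either accepts a plant that has no continuous stabilizer, or rejects a plant that has such a certificate of size at most $N$.

    There is also an unconditional obstruction. For $m=2$ and $C_1=C_2=\{1,\dots,n\}$, the set $\cS$ has $2^n-2$ components. It is therefore not a union of fewer continuous images of convex sets, even infinite-dimensional ones. In particular, the connectedness stated for a related policy class in \cite[Proposition 4.1]{tang} does not hold for $\cS$.
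\end{remark}

\begin{remark}[Dimension and controllability]
    The hardness statements extend to every fixed state dimension above two. Append states with $\dot z_k=-z_k$, add their squares to $v$, and note that the original plane is invariant. In dimension one, stabilization means $xf_\pi(x)<0$ for $x\ne0$ and $f_\pi'(0)<0$, which is convex in $\pi$.

    In all our instances, including the negative ones, every state in $\mX$ can be steered to the origin in open loop. Vertical motion can be arbitrarily fast. Each vertical line $x=c$ of the square contains a point with $a<0$ if $c\ge0$ (on the top side), and a point with $a>0$ if $c\le0$ (on the first run of the path above). So every state can be brought close to the origin, where the linearization is controllable.
\end{remark}

\section{Synthesis of Optimal Controllers: An Inapproximability Theorem}
The Koopman--Riccati iteration of \cite{tang} starts from a policy that is known to be stabilizing. We show that such prior knowledge does not make near-optimal synthesis tractable.

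\begin{problem}[Optimal control with a prior policy]\label{prob:opt}
    The input consists of an instance $a$ of Problem \ref{prob:stab}, a polynomial policy promised to belong to $\cS$, a rational point $z_0\in\mX$, and a sum of squares $q\in\mQ[x,y]$ with $q(0)=0$ and $q\ge|z|^2$. Estimate
    $$v^\star(z_0)=\inf_{\pi\in\cS}\int_0^\infty\left(q(S^tz_0)+\pi(S^tz_0)^2\right)\xD t ,$$
    where $S^t$ is the flow of $f_\pi$.
\end{problem}

\begin{theorem}[Hardness of near-optimal synthesis]\label{th:optimal}
    There is a constant $\theta>0$ such that it is $\mathrm{NP}$-hard to approximate $v^\star(z_0)$ in Problem \ref{prob:opt} within a factor $2^{I^\theta}$, where $I$ is the input size.
\end{theorem}
\begin{proof}
    Let $\Phi$ be an alternating formula with variables $2,\dots,n-1$. Add a new variable $1$ to every even clause and a new variable $n$ to every odd clause. Let $a$ be the plant of the enlarged formula. Any assignment with $\sigma_1=-1$ and $\sigma_n=+1$ satisfies that formula, so the proof of Proposition \ref{prop:reduction} computes a prior policy in polynomial time.

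    In every level $j\ge1$, the added variable has rank $1$. In the coordinates of the drawing, put $g_j=[X_j+5,R_j-10]_{e_j}$. The vertical segment of length $2$ centered at $g_j$ crosses the oval of rank $1$, directly beyond the tip of $\Gamma_j(b_0)$. By Lemma \ref{lem:Bernstein}, compute a polynomial $B$ with $B\ge2$ within distance $2$ of the points $g_j$, and $|B|\le1$ at all points of $\mX_L$ at distance at least $3$ from them. After translation and rescaling to $\mX$, set
    $$q=|z|^2\,(1+B^{2L}),\qquad z_0=(-1,-9/L).$$
    The point $z_0$ is where $\gamma$ enters the square. The input size is $L^{O(1)}$.

    Suppose that $\Phi$ is satisfiable. Construct $\gamma$ using an original variable in each level, so that $k^*\ge2$. In the coordinates of the drawing, $\gamma$ is then at distance greater than $4$ from every $g_j$. Let $(\pi,v)$ be the corresponding certificate. Its trajectory from $z_0$ is an $\ve$-solution of $F$ in those coordinates. By Lemma \ref{lem:policy}(c), $|B|\le1$ along it. Since $|\pi|\le C|z|$, the cost is at most a constant times $\int_0^\infty|z|^2\,\xD t\le v(z_0)$. Hence $v^\star(z_0)\le L^{O(1)}$.

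    Suppose that $\Phi$ is not satisfiable, and let $\pi\in\cS$. Its signs violate some original clause $j$. Repeat the construction in Proposition \ref{prop:no}, but let the first descent pass straight through the oval of rank $1$. It lands on the oval of rank $2$ at the abscissa $X_j+5$, which lies in \eqref{eq:landing}. Every later oval with sign $-e_j$ has a kink, so the construction continues as before. The resulting curve is a barrier except along one closed segment, which lies within distance $3/2$ of $g_j$.

    The trajectory from $z_0$ must meet this segment. Otherwise, nearby trajectories would also miss it until they reach winding number $-1$, and the proof of Lemma \ref{lem:barrier} would apply. After rescaling, the trajectory therefore covers a length of at least $1/(2L)$ in a region where $q\ge M^2$, with $M=2^L/L$. Since $|a|\le1\le M$ on $\mX$, in that region we have
    $$q+\pi^2\ge M\sqrt{M^2+\pi^2}\ge M|\dot z| .$$
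    Hence $v^\star(z_0)\ge2^L/(2L^2)$.

    The two cases differ by a factor $2^L/L^{O(1)}$. This exceeds $2^{2I^\theta}$ for a small constant $\theta$ and all large $L$, and $L$ can be made large by repeating pairs of clauses.
\end{proof}

\section{Conclusions and Discussions}
\paragraph{Conclusion of this paper.}
For planar single-input systems, the bilinearity of static controller synthesis has a continuous part and a discrete part. The continuous part is removed exactly by the substitution $w=\rho\pi$, which uses the closure under multiplication emphasized in \cite{tang}. The discrete part is a choice of signs on the equilibrium set, and this choice is NP-complete already for a scalar polynomial system with an integrator. Unless $\mathrm P=\mathrm{NP}$, an efficient and lossless Koopman--Lyapunov method must therefore restrict the plants or be given further information. These are worst-case statements, and they are consistent with good performance on particular plants. For example, Proposition \ref{prop:NP} solves Problem \ref{prob:stab} in polynomial time whenever the equilibrium set has only logarithmically many components.

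\paragraph{Future directions.}
Theorem \ref{th:convex} suggests a planar design method that branches on the signs and solves a kernel discretization of \eqref{eq:LP} at each node. Its sampling error remains to be analyzed.

\paragraph{Open problems.}
Our lower bounds use the continuity and time invariance of the policy. They do not apply to time-varying, dynamic, or hybrid controllers, which can change a sign during operation. Membership in NP was proved only for \eqref{eq:system} on the square with controllable linearization. We do not know whether it extends to general planar polynomial systems, where the integral curves of $f_1$ need not be algebraic.

\end{document}
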